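# Accelerated Finite-Sum Learning Based on Momentum with Friction for Single-Point Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** The basic stochastic gradient oracle draws a fresh loss at every call, evaluates it at one point, and hides its identity. For $n$ smooth convex losses with condition number $\kappa$, it has been open whether this oracle permits the accelerated complexity $\sqrt{n\kappa}$, even when the losses share a minimizer. This paper proposes friction momentum gradient descent (FMGD). On every such problem, FMGD needs only $\tilde O(n+\sqrt{n\kappa})$ queries to minimize, to high precision, a sum whose weights are within 1% of the true weights. Under interpolation the reweighting is harmless, and we determine the oracle complexity to be $\tilde\Theta(\min\{\kappa,\sqrt{n\kappa}\})$. Without interpolation, we reduce the leading term of the cost of minimizing the original sum from $n^2\sqrt\kappa$ to $n^{3/2}\sqrt\kappa$.

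**Keywords:** acceleration; finite sums; interpolation; momentum; oracle complexity

## 1. Introduction

Many learning problems ask for the minimizer of an average of $n$ smooth convex losses. Variance reduction [1] combined with momentum [2] solves them with $\tilde O(n+\sqrt{n\kappa})$ gradients, which is optimal [3]. These methods enumerate the losses and revisit chosen ones. Stochastic gradient descent (SGD) needs much less: one gradient of an independently drawn, unidentified loss. We call this the *single-point oracle*. It describes, for example, a server that receives one reply from each anonymous client contact.

Hiding identities has a cost. Reference [4] showed that accurate minimization then takes $\Omega(n^2)$ queries. Reference [5] recovered a full gradient from $\tilde O(n^2)$ single-point queries, which gives complexity $\tilde O(n^2\sqrt\kappa)$. It also obtained $\tilde O(n^2+n\sqrt\kappa)$ with a stronger oracle that evaluates each draw at two points.

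The lower bound of [4] does not apply under *interpolation*, where all losses share a minimizer. Here SGD needs $\tilde O(\kappa)$ queries [6,7]. References [8,9] accelerated it for least squares, with a rate that is $\tilde O(n+\sqrt{n\kappa})$ on $n$ data points, and Reference [8] raised the question of more general convex losses. However, Reference [10] showed that Nesterov's method can diverge under interpolation. The accelerated rate of Reference [11] is multiplied by a strong growth constant that can be of order $\kappa$. Reference [12] showed that the sample complexity of SGD cannot be improved over arbitrary populations. To our knowledge, the best single-point bound for general interpolating finite sums has therefore remained $\tilde O(\min\{\kappa,n^2\sqrt\kappa\})$.

The difficulty is that sampling perturbs the weight of every loss, and momentum accumulates the perturbations. We propose friction momentum gradient descent (FMGD), which absorbs them by resisting motion along recently observed gradients.

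Our contributions are listed below:

- We prove that FMGD minimizes a slightly reweighted sum with $\tilde O(n+\sqrt{n\kappa})$ single-point queries. The sampling probabilities may be unknown, and the size of the gradient noise enters only through a logarithm.
- We settle the single-point complexity under interpolation up to logarithmic factors, for both strongly convex and convex objectives.
- We minimize arbitrary uniform finite sums with $\tilde O(n^{3/2}\sqrt\kappa+n^{3+\alpha})$ single-point queries, for any fixed $\alpha>0$. We do not know whether this last bound is tight.

Table 1 collects the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $L,\ \mu,\ \kappa$ | smoothness, strong convexity, and $L/\mu$ |
| $\mathbb E_i$ | average over the losses under the sampling law |
| $\operatorname{avg}_t$ | average over the $m$ steps of an epoch |
| $x^*,\ F^*$ | minimizer and minimum of $F$ |
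| $\Pi_W$ | orthogonal projection onto $W$ |
| $\tilde O,\ \tilde\Theta$ | order up to logarithms of $n$, $\kappa$, accuracy and confidence |

Section 2 discusses related work, and Section 3 fixes the model. Section 4 presents the algorithm, and Section 5 gives its guarantees. Section 6 proves the matching lower bound, and Section 7 concludes.

## 2. Related Work

### 2.1. Finite Sums and Interpolation

Reference [5] is the closest work on the oracle model, and Theorem 3 uses its counting estimator. References [8,9] are the closest on the rate, and their bounds depend on a statistical condition number defined by a fixed Hessian. Reference [13] extended single-pass acceleration to generalized linear prediction, with a dependence on the condition number of the scalar loss. Reference [14] proved that classical momentum parallelizes mini-batch SGD on interpolating quadratics, with total work still of order $\kappa$. We assume neither quadratic nor linear-model structure.

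### 2.2. Momentum and Regularization

Several of our ingredients are known. Coupling momentum to an epoch average comes from [2,15]. The gap function below and its recursion follow accelerated multiobjective optimization [16], where all component gradients are available. Reference [17] studied dry friction in deterministic inertial methods. We use the hyperbolic entropy of [18], build a regularizer from past gradients as in [19], and apply the standard follow-the-regularized-leader argument [20].

Theorem 3 also draws on cutting planes over a small block of variables [21], error feedback [22], and recursive regularization [23].

## 3. Preliminaries

We consider
$$\min_{x\in\mathbb R^d}F(x),\qquad F=\mathbb E_if_i=\sum_ip_if_i .$$
On a query $x$, the oracle draws $i\sim p$ independently of the past and returns $(f_i(x),\nabla f_i(x))$, but not $i$. FMGD uses only the gradient. We count queries and assume exact arithmetic.

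Let $D_i(x,x')=f_i(x)-f_i(x')-\langle\nabla f_i(x'),x-x'\rangle$ and $D=\mathbb E_iD_i$. For convex $L$-smooth $f_i$, we have [24]
$$\|\nabla f_i(x)-\nabla f_i(x')\|^2\le 2LD_i(x,x'). \tag{1}$$
The definition also gives
$$\langle\nabla f_i(x),u-y\rangle=f_i(u)-f_i(y)-D_i(u,x)+D_i(y,x). \tag{2}$$

Let $\Theta_\delta$ be the set of weight vectors with entries in $[1-\delta,1+\delta]$, and let $F_\theta=\mathbb E_i\theta_if_i$. With $\rho_\delta(a)=a+\delta|a|$, define
$$M_\delta(x,x')=\mathbb E_i\,\rho_\delta\big(f_i(x)-f_i(x')\big)=\max_{\theta\in\Theta_\delta}\big[F_\theta(x)-F_\theta(x')\big].$$
This quantity satisfies the triangle inequality. It is affine and nondecreasing in $\delta$. For a compact convex set $Z$ and $y\in Z$, the minimax theorem gives
$$\operatorname{Gap}_\delta(y):=\max_{u\in Z}\big[-M_\delta(u,y)\big]=\min_{\theta\in\Theta_\delta}\Big[F_\theta(y)-\min_ZF_\theta\Big]\ge0. \tag{3}$$
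Thus, a small gap means that $y$ nearly minimizes a slightly reweighted sum.

## 4. FMGD Algorithm

Let $Z$ contain $x_0$ and lie within distance $R$ of it. Let $G\ge\mu R$ bound every $\|\nabla f_i\|$ on $Z$. For $0<\delta\le1/4$ and $\Lambda\ge\ln(20n\kappa)$, set
$$\beta=\frac{\delta}{8\Lambda},\qquad m=\Big\lceil\frac{13\Lambda n}{\beta^2}\Big\rceil,\qquad \tau=\min\Big\{\frac18,\sqrt{\frac m{4800\kappa}}\Big\},\qquad \eta=\frac1{300L\tau},$$
$$T=\Big\lceil\frac\Lambda\tau\Big\rceil,\qquad \delta_k=\frac{6\beta\tau k}{1-\tau},\qquad \omega=\frac{2GR}{\sinh\Lambda},\qquad \varphi(a)=\frac1\Lambda\int_0^a\operatorname{arsinh}\frac b\omega\,db .$$
Then $\delta_T\le\delta$ and $\delta_T+4\beta\le1/2$. Moreover, $0\le\varphi(a)\le|a|$ whenever $|a|\le2GR$.

Algorithm 1 modifies an accelerated method in three ways. The terms $\varphi$ make the update stiff along the previous epoch's gradients. The friction $P_k$ keeps the iterates where this stiffness is effective. The slowly growing coefficient $\delta_k$ pays for both terms. No two replies are ever matched to the same loss.

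**Algorithm 1** Friction momentum gradient descent (FMGD).

1. Set $y_0=y_1=w_1=x_0$. Query $m$ times at $x_{0,t}=x_0$ to obtain $g_{0,1},\dots,g_{0,m}$. Throughout, write $a_{k,t}(z)=\langle g_{k,t},z-y_k\rangle$.
2. **For** $k=1,\dots,T$:
   - Define
   $$P_k(z)=\operatorname{avg}_s|a_{k-1,s}(z)|,\qquad \Omega_k(z)=\frac{\|z-w_k\|^2}{2\eta}+\beta\sum_{s=1}^m\varphi(a_{k-1,s}(z)).$$
   - **For** $t=1,\dots,m$:
     - Let $z_{k,t}$ minimize $\Phi_t=\Omega_k+t\beta P_k+\sum_{j<t}\ell_j$ over $Z$.
     - Query $x_{k,t}=(1-\tau)y_k+\tau z_{k,t}$ and receive the gradient $g_{k,t}$.
     - Set $\ell_t(z)=\rho_{\delta_k}(a_{k,t}(z))$.
   - Let $\hat w_k$ minimize $\Phi_m+\ell_m$ over $Z$.
   - Set $w_{k+1}=(1-\tau)\hat w_k+\tau y_k$ and $y_{k+1}=\operatorname{avg}_tx_{k,t}$.
3. **Return** $y_{T+1}$.

## 5. Theoretical Guarantees

We work under the following conditions.

**Assumption 1.** *(Smoothness): Every $f_i$ is convex and $L$-smooth on $\mathbb R^d$.*

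**Assumption 2.** *(Strong convexity): The average $F$ is $\mu$-strongly convex.*

**Assumption 3.** *(Sampling): Every $p_i$ is at least $1/n$. The algorithm knows $n$, but need not know $p$.*

**Theorem 1.** *Under Assumptions 1–3, FMGD makes*
$$O\Big(\frac{n\Lambda^4}{\delta^2}+\frac{\sqrt{n\kappa}\,\Lambda^{5/2}}{\delta}\Big) \tag{4}$$
*single-point queries, and $\mathbb E\operatorname{Gap}_\delta(y_{T+1})\le16\,GR\,e^{-\Lambda}$.*

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold, that $x^*$ minimizes every $f_i$, and that $\|x_0-x^*\|\le R$. Let $0<\epsilon\le LR^2/2$ and $\lambda\in(0,1)$.*

*(a) Under Assumption 2, put $S=\lceil\log_2(LR^2/\epsilon)\rceil$ and $\Lambda=\ln(344n\kappa S/\lambda)$. Restarted FMGD reaches $F(y)-F^*\le\epsilon$ with probability at least $1-\lambda$, using $O\big((n\Lambda^4+\sqrt{n\kappa}\,\Lambda^{5/2})S\big)$ queries.*

*(b) Without Assumption 2, $\tilde O(n+\sqrt{nLR^2/\epsilon})$ queries suffice for $\mathbb EF(y)-F^*\le\epsilon$.*

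**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, that $p$ is uniform on $n$ losses, and that $\|x_0-x^*\|\le R$. For every fixed $\alpha>0$, there is an algorithm that reaches $F(y)-F^*\le\epsilon$ with probability at least $1-\lambda$, using*
$$\tilde O\Big(\big(n^{3/2}\sqrt\kappa+n^{3+\alpha}\big)\log\frac{LR^2}{\epsilon}\Big)$$
*single-point queries. Interpolation is not required.*

Theorems 1 and 2 are proved in Appendix B, and Theorem 3 in Appendix C.

**Remark 1.** *The reweighting in Theorem 1 cannot be dropped, because accurate minimization of $F$ itself takes $\Omega(n^2)$ queries even for constant $\kappa$ [4]. For nonnegative losses, (3) also gives the relative guarantee $(1-\delta)F(y)\le(1+\delta)\min_ZF+\operatorname{Gap}_\delta(y)$.*

The proof of Theorem 1 rests on two lemmas. Within epoch $k$, we omit the subscript $k$ from $x_t,z_t,g_t,a_t$ and write $i_t$ for the hidden index. Let $\mathcal G_k$ be the event that each index $i$ is drawn between $(1-\beta)mp_i$ and $(1+\beta)mp_i$ times in epoch $k$. Define
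$$S_t=(\Phi_t+\ell_t)(z_t)-\min_Z(\Phi_t+\ell_t)\ge0,$$
$$X_k=\frac{M_{\delta_k}(y_{k+1},y_k)}{\tau}+\operatorname{avg}_t\big[2D_{i_t}(y_k,x_t)+S_t-\ell_t(z_t)-\beta P_k(z_t)\big],$$
$$\Psi_k(u)=-M_{\delta_{k-1}}(u,y_k)+\frac\tau{1-\tau}\Big[\frac{\|u-w_k\|^2}{2\eta m}+2\beta P_k(u)\Big].$$
The remainder $X_k$ does not depend on $u$. This allows us to maximize over $u$ before taking expectations.

**Lemma 1.** *On $\mathcal G_k$, every $u\in Z$ satisfies $\Psi_{k+1}(u)\le(1-\tau)\Psi_k(u)+\tau X_k$.*

**Proof of Lemma 1.** Put $\Phi_t^+=\Phi_t+\ell_t$ and $\Phi_0^+=\Omega_k\ge0$. By the definition of $S_t$,
$$\min_Z\Phi_t^+\ge\min_Z\Phi_{t-1}^++\ell_t(z_t)+\beta P_k(z_t)-S_t .$$
Strong convexity gives $\min_Z\Phi_m^+\le\Phi_m^+(u)-\|u-\hat w_k\|^2/(2\eta)$. Summing over $t$ and using $\varphi(a)\le|a|$, we obtain
$$\operatorname{avg}_t\big[\ell_t(z_t)+\beta P_k(z_t)-S_t\big]\le\operatorname{avg}_t\ell_t(u)+2\beta P_k(u)+\frac{\|u-w_k\|^2-\|u-\hat w_k\|^2}{2\eta m}. \tag{5}$$

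Let $\delta'=\delta_k+4\beta$. The slopes of $\rho_{\delta'}$ lie in $[1/2,3/2]$. Hence, (2) gives, for $i=i_t$,
$$\begin{aligned}\ell_t(u)+4\beta|a_t(u)|&=\rho_{\delta'}(a_t(u))\\&\le\rho_{\delta'}\big(f_i(u)-f_i(y_k)\big)-\tfrac12\big[D_i(u,x_t)+D_i(y_k,x_t)\big]+2D_i(y_k,x_t).\end{aligned}$$
On $\mathcal G_k$, the first term averages to at most $M_{\delta_k+6\beta}(u,y_k)$. The bracket is at least $f_i(u)+f_i(y_k)-2f_i(\frac{u+y_k}2)\ge0$. Its average is therefore at least $(1-\beta)\mu\|u-y_k\|^2/4\ge\mu\|u-y_k\|^2/8$. Substituting into (5) yields
$$\begin{aligned}\frac{M_{\delta_k}(y_{k+1},y_k)}\tau\le{}&X_k+M_{\delta_k+6\beta}(u,y_k)+2\beta P_k(u)-4\beta P_{k+1}(u)\\&+\frac{\|u-w_k\|^2-\|u-\hat w_k\|^2}{2\eta m}-\frac\mu{16}\|u-y_k\|^2 .\end{aligned} \tag{6}$$

The triangle inequality and the choice of $\delta_k$ give, respectively,
$$-M_{\delta_k}(u,y_{k+1})\le-M_{\delta_k}(u,y_k)+M_{\delta_k}(y_{k+1},y_k),$$
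$$-M_{\delta_k}(u,y_k)+\tau M_{\delta_k+6\beta}(u,y_k)=-(1-\tau)M_{\delta_{k-1}}(u,y_k).$$
Since $\tau/(\eta m)\le\mu/16$, convexity of the squared norm gives
$$\frac{\|u-w_{k+1}\|^2}{2\eta m(1-\tau)}\le\frac{\|u-\hat w_k\|^2}{2\eta m}+\frac\mu{16}\|u-y_k\|^2 .$$
Combining these three relations with $\tau$ times (6), and using $2\beta/(1-\tau)\le4\beta$, proves the lemma. □

To control $X_k$, define the nonnegative quantities
$$A_k=\mathbb E\operatorname{avg}_tD(y_k,x_{k,t}),\qquad J_k=\mathbb E\operatorname{avg}_tD(x_{k,t},y_{k+1}),\qquad B_k=A_k+J_k .$$
Note that $B_0=0$.

**Lemma 2.** *For $1\le k\le T$,*
$$\mathbb EX_k\le-\frac{B_k}{6\tau}+\frac{B_{k-1}}{12\tau}+\beta\omega+3GR\,\mathbb P(\mathcal G_{k-1}^c).$$

**Proof of Lemma 2.** Since $x_t-y_k=\tau(z_t-y_k)$, we have
$$\tau a_t(z_t)=f_{i_t}(x_t)-f_{i_t}(y_k)+D_{i_t}(y_k,x_t).$$
The index $i_t$ is independent of $x_t$ and $y_k$, so
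$$\tau\,\mathbb E\ell_t(z_t)\ge\mathbb EM_{\delta_k}(x_t,y_k)+\tfrac12\mathbb ED(y_k,x_t).$$
For each $i$, we have $\operatorname{avg}_tf_i(x_t)=f_i(y_{k+1})+\operatorname{avg}_tD_i(x_t,y_{k+1})$. Jensen's inequality for $\rho_{\delta_k}$ now gives
$$\tau\,\mathbb E\operatorname{avg}_t\ell_t(z_t)\ge\mathbb EM_{\delta_k}(y_{k+1},y_k)+\tfrac12B_k. \tag{7}$$
Appendix A establishes the stability estimate
$$\mathbb E\operatorname{avg}_t\big[S_t-\beta P_k(z_t)\big]\le\frac{B_k+B_{k-1}}{12\tau}+\beta\omega+3GR\,\mathbb P(\mathcal G_{k-1}^c). \tag{8}$$
The remaining term of $X_k$ has expectation $2A_k\le B_k/(4\tau)$. Combining this with (7) and (8) proves the lemma. □

## 6. Lower Bound and Analysis

We use Theorems 7 and 8 of [3] with two components, together with the remark there on interior minimizers. They apply to randomized algorithms that query a function $g$ and its gradient within the domain of the instance. For some absolute $c>0$ and in sufficiently high dimension, they give the following worst-case costs:

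- For $L$-smooth, $(L/\kappa_1)$-strongly convex $g$ with $\kappa_1>322$, reducing the expected error by a factor exceeding $\Gamma>60\sqrt{\kappa_1/2}$ takes $c\sqrt{\kappa_1}\log(\Gamma\sqrt{2/\kappa_1})$ queries.
- For convex $L$-smooth $g$ on a ball of radius $R$, expected error below $\epsilon'\le LR^2/128$ takes $c\sqrt{LR^2/\epsilon'}$ queries.

**Proposition 1.** *There is an absolute constant $K_0$ with the following property, for algorithms that query within the domain of the instance. On interpolating sums with uniform sampling, $\kappa\ge K_0$ and $\Gamma\ge\kappa^2$, reducing the expected error by a factor $\Gamma$ requires $\Omega(\min\{\kappa,\sqrt{n\kappa}\}\log\Gamma)$ queries. In the convex case, $\Omega(\min\{\chi,\sqrt{n\chi}\})$ queries are required, where $\chi=LR^2/\epsilon\ge K_0$.*

**Proof of Proposition 1.** Take $k=\lceil K_0n/\kappa\rceil$ copies of $g$ and $n-k$ zero functions, with $\kappa_1=\kappa k/n\ge K_0$. This sum interpolates and has condition number $\kappa$.

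Simulate an algorithm that makes $N$ queries. The number of evaluations of $g$ is binomial with mean $Nk/n$. Stop and return $x_0$ if it exceeds $N'=6Nk/n+\log_2\Gamma$. By Chernoff's bound, this has probability at most $2^{-N'}\le1/\Gamma$.

The simulation therefore reduces the expected error on $g$ by a factor of at least $\Gamma/2$, which forces $N'=\Omega(\sqrt{\kappa_1}\log\Gamma)$. For large $K_0$, we obtain $N=\Omega(\sqrt{n\kappa/k}\,\log\Gamma)$, and the first claim follows.

For the second claim, use $k=\lceil K_0n/\chi\rceil$ and $N'=6Nk/n+\log_2(\chi k/n)$. The simulation has expected error at most $2\epsilon n/k$ on $g$, so $N=\Omega(\sqrt{n\chi/k})$. □

SGD attains these bounds when $\kappa\le n$ or $\chi\le n$ [6,7], and Theorem 2 attains them otherwise, up to logarithms. Table 2 summarizes the outcome. For example, at $\kappa=n^4$, the cost under interpolation falls from $n^4$ to $n^{5/2}$.

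**Table 2.** Single-point query complexity under uniform sampling, without logarithmic factors.

| Setting | Previous upper bound | This paper | Lower bound |
|---|---|---|---|
| Interpolation, $\kappa\ge n$ | $\min\{\kappa,n^2\sqrt\kappa\}$ | $\sqrt{n\kappa}$ | $\sqrt{n\kappa}$ |
| Convex interpolation, $\chi\ge n$ | $\min\{\chi,n^2\sqrt\chi\}$ | $\sqrt{n\chi}$ | $\sqrt{n\chi}$ |
| No interpolation | $n^2\sqrt\kappa$ | $n^{3/2}\sqrt\kappa+n^{3+\alpha}$ | $n^2+\sqrt{n\kappa}$ [3,4] |

## 7. Conclusions

We have shown that one gradient per anonymous draw is enough for optimal acceleration on interpolating finite sums. The result follows from a stronger statement: on every smooth, strongly convex finite sum, momentum with friction quickly finds the minimizer of a nearby weighted sum.

Two limitations remain. First, each step of FMGD solves a convex problem involving $O(m)$ stored gradients, so our guarantees concern queries and not arithmetic cost. Second, without interpolation, the exponent of $n$ multiplying $\sqrt\kappa$ is only known to lie between $1/2$ and $3/2$.

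## Appendix A. Proof of the Stability Estimate in Lemma 2

Let $\vartheta\in[1/2,3/2]$ be a subgradient of $\rho_{\delta_k}$ at $a_t(z_t)$. The point $z_t$ minimizes $\Omega_k$ plus a convex function over $Z$. Hence, $\Phi_t(z)-\Phi_t(z_t)\ge D_{\Omega_k}(z,z_t)$ on $Z$, where $D_{\Omega_k}$ is the Bregman divergence of $\Omega_k$. It follows that
$$S_t\le\sup_{z\in Z}\big\{\vartheta\langle g_t,z_t-z\rangle-D_{\Omega_k}(z,z_t)\big\}. \tag{A1}$$
In particular, $S_t\le3GR$, which handles $\mathcal G_{k-1}^c$.

Now assume $\mathcal G_{k-1}$, and mark quantities from epoch $k-1$ by primes. Let $I_i=\{s:i'_s=i\}$, so that $|I_i|\ge mp_i/2$. For $i=i_t$, decompose
$$\vartheta g_t=\gamma\sum_{s\in I_i}g'_s+r,\qquad\gamma=\frac{\vartheta}{|I_i|}\le\frac3{mp_i}.$$
This decomposition is used only in the analysis. Maximizing the terms of (A1) separately gives
$$S_t\le\frac\eta2\|r\|^2+\sum_{s\in I_i}\sup_{b\in\mathbb R}\big\{\gamma(a'_s(z_t)-b)-\beta D_\varphi(b,a'_s(z_t))\big\}. \tag{A2}$$

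**Bounding the sum.** The conjugate of $\varphi$ is $\varphi^*(\sigma)=\frac\omega\Lambda(\cosh\Lambda\sigma-1)$. With $a=a'_s(z_t)$, the supremum in (A2) equals $\beta D_{\varphi^*}(\varphi'(a)-\gamma/\beta,\varphi'(a))$.

We have $(\varphi^*)''(\varphi'(a))=\Lambda\sqrt{\omega^2+a^2}$. Since $\Lambda\gamma/\beta\le1$, this second derivative grows by a factor of at most $e$ on the relevant interval. Each supremum is thus at most $\frac{e\Lambda\gamma^2}{2\beta}(\omega+|a|)$.

Average over $i_t$, conditionally on the past, and use $p_i\gamma^2\le9n/m^2$. The sum contributes at most
$$\frac{9e\Lambda n}{2\beta m}\big(\omega+P_k(z_t)\big)\le\beta\big(\omega+P_k(z_t)\big). \tag{A3}$$

**Bounding $r$.** We have $r=\vartheta\big(g_t-|I_i|^{-1}\sum_{s\in I_i}g'_s\big)$. Insert $\nabla f_i(y_{k-1})$ and apply (1) to obtain
$$\mathbb E_i\|r\|^2\le\frac92\Big[\mathbb E_i\|\nabla f_i(x_t)-\nabla f_i(y_{k-1})\|^2+4L\operatorname{avg}_sD_{i'_s}(y_{k-1},x'_s)\Big].$$
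Next, pass from $x_t$ to $y_{k-1}$ through $y_k$ and $x'_s$. By (1), the first term in the bracket is at most
$$6L\operatorname{avg}_s\big[D(y_k,x_t)+D(x'_s,y_k)+D(y_{k-1},x'_s)\big].$$
All these terms are nonnegative, so we may drop the indicator of $\mathcal G_{k-1}$ when taking expectations. The contribution of $\frac\eta2\|r\|^2$, averaged over $t$, is at most
$$\frac{9\eta L}4\big(6A_k+6J_{k-1}+10A_{k-1}\big)\le\frac{B_k+B_{k-1}}{12\tau}.$$
Together with (A3), this proves (8). □

## Appendix B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The number of queries is $(T+1)m=O(\Lambda(m+\sqrt{m\kappa}))$, which gives (4).

Let $\mathcal G=\bigcap_{k=0}^T\mathcal G_k$. There are at most $n$ indices, and $T+1\le10\Lambda\sqrt\kappa$. Chernoff's bound gives
$$\mathbb P(\mathcal G^c)\le2n(T+1)e^{-\beta^2m/(3n)}\le20n\Lambda\sqrt\kappa\,e^{-4\Lambda}\le e^{-\Lambda}.$$

Set $Y=\sum_{k=1}^T\tau(1-\tau)^{T-k}X_k$. The weights sum to at most one, and consecutive weights differ by a factor of at most two. When we sum Lemma 2, every $B_k$ therefore receives a nonpositive coefficient. Since $\omega\le5GRe^{-\Lambda}$, we obtain
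$$\mathbb EY\le\beta\omega+3GRe^{-\Lambda}\le4GRe^{-\Lambda}.$$
Also, $\|y_{k+1}-y_k\|\le2\tau R$, $\ell_t(z_t)\le3GR$ and $\beta P_k\le GR$. Thus, $X_k\ge-7GR$ and $Y\ge-7GR$ on every outcome.

For every $u\in Z$, we have $\Psi_1(u)\le GR+\mu R^2/16+GR\le3GR$. On $\mathcal G$, Lemma 1 and $\delta_T\le\delta$ give
$$\operatorname{Gap}_\delta(y_{T+1})\le\max_{u\in Z}\Psi_{T+1}(u)\le3GRe^{-\Lambda}+Y .$$
Off $\mathcal G$, the gap is at most $2GR$. Consequently,
$$\mathbb E\operatorname{Gap}_\delta(y_{T+1})\le3GRe^{-\Lambda}+\mathbb EY+9GR\,\mathbb P(\mathcal G^c)\le16GRe^{-\Lambda}.\qquad\square$$

**Proof of Theorem 2.** Let $Z$ be the ball of radius $R$ about $x_0$, intersected with the domain if queries are restricted to a closed convex set containing $x_0$ and $x^*$. Take $\delta=1/4$. Interpolation gives
$$F_\theta(y)-F_\theta(x^*)\ge\tfrac34\big(F(y)-F^*\big)\quad\text{for all }\theta\in\Theta_{1/4}.$$

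For (a), take $G=2LR$. Theorem 1 yields $\mathbb EF(y)-F^*\le43LR^2e^{-\Lambda}$. By Markov's inequality, $\|y-x^*\|\le R/2$ except with probability $344\kappa e^{-\Lambda}\le\lambda/S$. Restart from $y$ with radius $R/2$. After $S$ successful runs, smoothness gives error at most $\epsilon$.

For (b), add $\frac\mu2\|x-x_0\|^2$ to every loss, with $\mu=\epsilon/R^2$, and take $G=3LR$. Comparing with $x^*$ in (3) gives
$$\tfrac34\big(F(y)-F^*\big)\le\tfrac58\epsilon+\operatorname{Gap}_{1/4}(y),$$
where the gap refers to the regularized losses. Taking $\Lambda=O(\log(nLR^2/\epsilon))$ completes the proof. □

## Appendix C. Proof of Theorem 3

We use two subroutines.

**Exact evaluation.** By Lemma 1 of [5], rounding the empirical frequencies of $\lceil2n^2\ln(2n/\lambda')\rceil$ replies at a point recovers the multiset of all $n$ replies, except with probability $\lambda'$. This gives $F$ and $\nabla F$ at that point.

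**Reweighted stationarity.** Suppose that $\max_i\|\nabla f_i(x_0)\|\le G_0$ and $0<\zeta\le G_0$. Every $F_\theta$ is $\frac34\mu$-strongly convex and $\frac54L$-smooth, with minimizer within $2G_0/\mu$ of $x_0$. Apply Theorem 1 on that ball, with
$$G=3\kappa G_0,\qquad\Lambda=\ln\frac{300n\kappa^2G_0^2}{\lambda'\zeta^2}.$$
Except with probability $\lambda'$, the gap is at most $\zeta^2/(3L)$. Then $\|\nabla F_\theta(y)\|\le\zeta$ for some $\theta\in\Theta_\delta$.

The construction below makes $\operatorname{poly}(n,\kappa)\log(LR^2/\epsilon)$ subroutine calls. We choose $\lambda'$ by a union bound and assume that all calls succeed.

**Lemma A1.** *Fix a constant $\xi\in(0,1)$. Given $x_0$ with $\|\nabla F(x_0)\|\le\mu R$, we can find $\hat x$ with $\|\hat x-x^*\|\le\xi R$ using $\tilde O(n^3+n^{3/2}\sqrt\kappa)$ queries.*

**Proof of Lemma A1.** Translate so that $x_0=0$, and set $\delta=\xi^2/432<1/100$. Note that $\|x^*\|\le R$. Exact evaluation gives $V=\operatorname{span}\{\nabla f_i(0)\}$, of dimension at most $n$. We may assume $V\ne\{0\}$, since otherwise $x^*=0$.

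Put $W=V^\perp$, $h_i=D_i(\cdot,0)\ge0$ and $h=\mathbb E_ih_i$. Then $\Pi_W\nabla f_i=\Pi_W\nabla h_i$. We use FMGD along $W$ and cutting planes in $V$.

**Step 1: Error feedback on a slice.** Fix $v\in V$ with $\|v\|\le R$, and let $x_v$ minimize $F$ on $v+W$. On this slice, define
$$\Delta(x)=F(x)-F(x_v)=h(x)-h(x_v),\qquad H=h(x_v)+\mu R^2 .$$
Since $h(x_v)\le h(v)\le LR^2/2$, we have $H\le\frac32LR^2$ and $\|x_v\|\le\sqrt\kappa R$.

Set $b_1=0$ and $J=\lceil\log_2(2\kappa^{3/2}/\delta)\rceil$. For $j=1,\dots,J$, run the stationarity subroutine on the slice for the losses $f_i+\langle b_j,\cdot\rangle$. Start it at $v$, with $G_0=2LR$ and $\zeta=\delta\mu R/3$. Evaluate its output $x_j$ exactly, and set
$$b_{j+1}=2\big(\Pi_W\nabla F(x_j)+b_j\big).$$
The induction below shows that $\|b_j\|\le LR$, which justifies the choice of $G_0$.

Let $\theta$ be the weights from run $j$, and let $\bar\theta=\mathbb E_i\theta_i$. Stationarity implies
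$$\big\|b_{j+1}-2\,\mathbb E_i(1-\theta_i/\bar\theta)\,\Pi_W\nabla h_i(x_j)\big\|\le\delta\mu R,\qquad|1-\theta_i/\bar\theta|\le3\delta .$$
For $x,x'$ on the slice, (2) and strong convexity give
$$\mathbb E_i|\langle\nabla h_i(x_j),x-x'\rangle|\le h(x)+h(x')+D(x,x_j)+D(x',x_j),$$
$$\mu R\|x-x'\|\le\mu R^2+\Delta(x)+\Delta(x').$$
Define $\Xi_j=\sup_{x\in v+W}\{D(x,x_j)-2\Delta(x)\}$, which is finite and nonnegative, and put $\Xi_0=0$. The preceding bounds yield
$$|\langle b_{j+1},x-x'\rangle|\le\delta\big[19\Delta(x)+19\Delta(x')+12H+12\,\Xi_j\big]. \tag{A4}$$
This also holds for $j=0$.

On the slice, we have the identity
$$D(x,x_j)=\Delta(x)-\Delta(x_j)+\langle\tfrac12b_{j+1}-b_j,\,x_j-x\rangle .$$
Applying (A4) twice and taking the supremum over $x$ gives
$$\Xi_j+\tfrac12\Delta(x_j)\le\delta\,(18H+6\,\Xi_j+12\,\Xi_{j-1}).$$
By induction,
$$\Xi_j\le25\delta H,\qquad\Delta(x_j)\le45\delta H. \tag{A5}$$
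Finally, take $x'=x_v$ and $x=x_v+b_{j+1}/L$ in (A4). Smoothness gives $\Delta(x)\le\|b_{j+1}\|^2/(2L)$, and hence $\|b_{j+1}\|^2\le17\delta LH\le L^2R^2$, as required.

**Step 2: A valid cut.** Let $g_v=\sum_{j=1}^J2^{-j}\nabla F(x_j)$. The feedback telescopes:
$$\Pi_Wg_v=2^{-J-1}b_{J+1}.$$
For every $u$, convexity and $D(x_v,x_j)\le\Xi_j$ imply
$$\langle\nabla F(x_j),u-x_v\rangle\le F(u)-F(x_v)+25\delta H .$$
If $\|u\|\le R$, then $|\langle\Pi_Wg_v,u-x_v\rangle|\le2^{-J}\kappa^{3/2}\mu R^2\le\delta H/2$. For such $u$, it follows that
$$\langle\Pi_Vg_v,\Pi_Vu-v\rangle\ge0\quad\Longrightarrow\quad F(x_v)\le F(u)+26\delta H. \tag{A6}$$

**Step 3: Cutting planes.** Start from the ball $C$ of radius $R$ in $V$. Repeatedly let $v$ be the centroid of the current body, and retain the points $v'$ with $\langle\Pi_Vg_v,v'-v\rangle<0$. Stop if nothing remains. By Grünbaum's inequality [25], a halfspace bounded by a hyperplane through the centroid contains at most a $1-1/e$ fraction of the volume.

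Let $\sigma=\sqrt{\delta/(2\kappa)}$ and $U=(1-\sigma)x^*+\sigma C$. Every $u\in U$ satisfies $\|u\|\le R$ and $F(u)\le F^*+\delta\mu R^2$. The set $\Pi_VU\subseteq C$ has volume at least $\sigma^n\operatorname{vol}C$. Within $O(n\log(\kappa/\delta))$ cuts, one of its points is therefore removed.

At that cut, (A6) gives $F(x_v)-F^*\le27\delta H$. Moreover,
$$H=F(x_v)-F(0)-\langle\nabla F(0),v\rangle+\mu R^2\le27\delta H+2\mu R^2,$$
so $H\le3\mu R^2$. By (A5), the point $x_1$ of that slice satisfies $F(x_1)-F^*\le72\delta H\le216\delta\mu R^2$.

Return the evaluated point with the smallest value of $F$. Strong convexity gives $\|\hat x-x^*\|^2\le432\delta R^2=\xi^2R^2$. Each cut costs $\tilde O(n^2+\sqrt{n\kappa})$ queries, which proves the lemma. □

**Proof of Theorem 3.** Fix an integer $q\ge3$ with $1/(q-2)\le\alpha$. Put
$$Q=2^q-1,\qquad K=4(Q+2),\qquad\xi=\frac1{2QK}.$$
We construct a recursive procedure that turns a point $x_0$ with $\|\nabla F(x_0)\|\le G$ into a point with gradient norm at most $G/K$.

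If $\kappa-1\le n^2$, use Nesterov's method [24] with exact evaluations, at cost $\tilde O(n^3)$.

Otherwise, obtain $\hat x$ from Lemma A1 with $R=G/\mu$. Add $\frac{Q\mu}2\|x-\hat x\|^2$ to every loss, and call the new average $F'$. Then $\|\nabla F'(x_0)\|\le(Q+2)G$. Two successive recursive calls on $F'$, starting at $x_0$, produce $x$ with $\|\nabla F'(x)\|\le(Q+2)G/K^2$.

The minimizer of $F'$ lies within $\|x^*-\hat x\|\le\xi G/\mu$ of $\hat x$, and within $\|\nabla F'(x)\|/((Q+1)\mu)$ of $x$. Therefore,
$$\|\nabla F(x)\|\le\|\nabla F'(x)\|+Q\mu\|x-\hat x\|\le2\|\nabla F'(x)\|+Q\xi G\le G/K .$$

At depth $l$, there are $2^l$ calls, each with condition number $1+(\kappa-1)2^{-ql}$. Since $q\ge3$, the total cost is
$$\tilde O\Big(n^{3/2}\sqrt\kappa+n^3\max\{1,(\kappa/n^2)^{1/q}\}\Big).$$
The second term is at most $n^{3+1/(q-2)}$ when $\kappa\le n^{3+2/(q-2)}$, and at most $n^{3/2}\sqrt\kappa$ otherwise.

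For the original problem, start from the bound $\|\nabla F(x_0)\|\le LR$. After $O(\log(\kappa LR^2/\epsilon))$ repetitions, we have $\|\nabla F(y)\|^2\le2\mu\epsilon$, and hence $F(y)-F^*\le\epsilon$. □

## References

1. Johnson, R.; Zhang, T. Accelerating Stochastic Gradient Descent Using Predictive Variance Reduction. In Proceedings of NeurIPS, 2013.
2. Allen-Zhu, Z. Katyusha: The First Direct Acceleration of Stochastic Gradient Methods. In Proceedings of STOC, 2017.
3. Woodworth, B.; Srebro, N. Tight Complexity Bounds for Optimizing Composite Objectives. In Proceedings of NeurIPS, 2016; arXiv:1605.08003.
4. Arjevani, Y. Limitations on Variance-Reduction and Acceleration Schemes for Finite Sum Optimization. In Proceedings of NeurIPS, 2017; arXiv:1706.01686.
5. Arjevani, Y.; Daniely, A.; Jegelka, S.; Lin, H. On the Complexity of Minimizing Convex Finite Sums Without Using the Indices of the Individual Functions. *arXiv* **2020**, arXiv:2002.03273.
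6. Ma, S.; Bassily, R.; Belkin, M. The Power of Interpolation: Understanding the Effectiveness of SGD in Modern Over-parametrized Learning. In Proceedings of ICML, 2018.
7. Srebro, N.; Sridharan, K.; Tewari, A. Smoothness, Low Noise and Fast Rates. In Proceedings of NeurIPS, 2010.
8. Jain, P.; Kakade, S.M.; Kidambi, R.; Netrapalli, P.; Sidford, A. Accelerating Stochastic Gradient Descent for Least Squares Regression. In Proceedings of COLT, 2018.
9. Liu, C.; Belkin, M. Accelerating SGD with Momentum for Over-parameterized Learning. In Proceedings of ICLR, 2020.
10. Assran, M.; Rabbat, M. On the Convergence of Nesterov's Accelerated Gradient Method in Stochastic Settings. In Proceedings of ICML, 2020.
11. Vaswani, S.; Bach, F.; Schmidt, M. Fast and Faster Convergence of SGD for Over-Parameterized Models and an Accelerated Perceptron. In Proceedings of AISTATS, 2019.
12. Woodworth, B.; Srebro, N. An Even More Optimal Stochastic Optimization Algorithm: Minibatching and Interpolation Learning. In Proceedings of NeurIPS, 2021.
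13. Chen, Q.; Ding, S.; Fang, C. Accelerating Single-Pass SGD for Generalized Linear Prediction. *arXiv* **2026**, arXiv:2603.01951.
14. Garg, S.; Dereziński, M. Perfect Parallelization in Mini-Batch SGD with Classical Momentum Acceleration. *arXiv* **2026**, arXiv:2605.18609.
15. Zhou, K.; Shang, F.; Cheng, J. A Simple Stochastic Variance Reduced Algorithm with Fast Convergence Rates. In Proceedings of ICML, 2018.
16. Tanabe, H.; Fukuda, E.H.; Yamashita, N. An Accelerated Proximal Gradient Method for Multiobjective Optimization. *Comput. Optim. Appl.* **2023**, *86*, 421–455.
17. Adly, S.; Attouch, H. Finite Convergence of Proximal-Gradient Inertial Algorithms Combining Dry Friction with Hessian-Driven Damping. *SIAM J. Optim.* **2020**, *30*, 2134–2162.
18. Ghai, U.; Hazan, E.; Singer, Y. Exponentiated Gradient Meets Gradient Descent. In Proceedings of ALT, 2020.
19. Hazan, E.; Agarwal, A.; Kale, S. Logarithmic Regret Algorithms for Online Convex Optimization. *Mach. Learn.* **2007**, *69*, 169–192.
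20. McMahan, H.B. A Survey of Algorithms and Analysis for Adaptive Online Learning. *J. Mach. Learn. Res.* **2017**, *18*, 1–50.
21. Gladin, E.; Alkousa, M.; Gasnikov, A. Solving Convex Min-Min Problems with Smoothness and Strong Convexity in One Group of Variables and Low Dimension in the Other. *Autom. Remote Control* **2021**, *82*, 1679–1691.
22. Stich, S.U.; Cordonnier, J.-B.; Jaggi, M. Sparsified SGD with Memory. In Proceedings of NeurIPS, 2018.
23. Allen-Zhu, Z. How to Make the Gradients Small Stochastically: Even Faster Convex and Nonconvex SGD. In Proceedings of NeurIPS, 2018.
24. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, MA, USA, 2004.
25. Grünbaum, B. Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes. *Pac. J. Math.* **1960**, *10*, 1257–1261.
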